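\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\sup\mathrm{cCN}}
\newcommand{\supCL}{\sup\mathrm{cCN}^{\mathrm{cl}}}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\C}{\mathcal C}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Int}{\mathrm{int}}

\begin{document}
\title{Supremal Sublanguages in Multilevel Coordination Control with Partial Observation:\\ A Computability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine the architectures for which the supremal languages of coordination control can be computed. The plant is a product of finite automata under a tree of coordinators, the specification is conditionally decomposable but need not be prefix-closed, and there is one global set of observable events. We prove that the supremal conditionally controllable and conditionally normal sublanguage is regular and computable unless the architecture has a hidden fork, that is, two branches that may have observable events of their own and may share unobservable events. Every architecture with a hidden fork has an instance whose supremal language is $\Sigma^1_1$-complete, hence not even arithmetical. If conditional closedness is required as well, we obtain a second exact dichotomy. Its computable side contains every architecture in which all coordinators have supervisors. For full observation and a fixed number $d\ge1$ of levels of coordinators, both languages are computable in $d$-fold exponential time and their nonemptiness is $d$-EXPTIME-complete.
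\end{abstract}
\noindent\textbf{Keywords:} Discrete-event systems, coordination control, conditional normality, conditional closedness, supremal sublanguage, undecidability.

\section{Introduction}
Coordination control~\cite{KvS08,automatica} supervises a product of automata by local supervisors that share the events of a coordinator. A specification that cannot be achieved is replaced by a supremal sublanguage with the required properties. Komenda, Masopust, and van Schuppen~\cite{revisited} developed this approach for specifications that are not prefix-closed. They left the computation of the supremal conditionally controllable sublanguage open, and they proposed to pass from one coordinator to several levels of coordinators. The theory also covers partial observation~\cite{scl}, and it has since been extended to multilevel architectures~\cite{cdc,combined} and to a relaxed architecture in which the coordinator has no supervisor~\cite{relaxed}. Its central object is the supremal conditionally controllable and conditionally normal sublanguage. For specifications that are not prefix-closed, the published procedures known to us compute this language only under sufficient conditions~\cite{revisited,maxperm,relaxed}; see also~\cite[Section~V]{combined}.

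Several neighboring problems are undecidable. They include distributed synthesis~\cite{PR90}, which can be highly undecidable~\cite{Janin}, and decentralized observation and control~\cite{Thistle,Tripakis,Yin}. The usual cause is a global specification together with two controllers whose information is incomparable~\cite{FS05}. These results do not settle our question, because in coordination control the specification is decomposable and the required properties are preserved by unions. Indeed, most of the computable architectures below have supervisors with incomparable observations.

We classify all tree architectures. For each of them, either the supremal language is always regular and computable, or it can be as complex as its definition permits. The second case occurs already for two subsystems and one coordinator. The boundary moves if conditional closedness~\cite{revisited} is added to the requirements. With a supervisor at every coordinator, the resulting supremal language is computable for every tree and every set of observable events. Without the supervisor of the coordinator, it can again be $\Sigma^1_1$-complete. Thus this supervisor, which was removed in~\cite{relaxed} because it does not increase permissiveness, matters for computability.

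The paper is organized as follows. Section~\ref{sec:prel} defines the architectures, and Section~\ref{sec:main} states the classification (Theorem~\ref{thm:main}). Section~\ref{sec:op} develops a class of operators on languages that is closed under greatest fixed points and under suitable projections. It rests on Vardi's theorem on two-way tree automata~\cite{Vardi}. Section~\ref{sec:pos} uses these operators to compute the supremal languages, and Section~\ref{sec:neg} proves the negative part. Section~\ref{sec:cx} gives the exact complexity under full observation (Theorem~\ref{thm:cx}). Section~\ref{sec:concl} concludes, and the Appendix lists the results that we quote.

\section{Preliminaries and definitions}\label{sec:prel}
We use the standard notions of supervisory control~\cite{CL08}. A \emph{generator} $G$ is a deterministic finite automaton with a partial transition function. It generates $L(G)$ and marks $L_m(G)$. The prefix closure of a language $M$ is $\overline M$. The natural projection onto an event set $A$ is $P_A$, and $P^{-1}$ is the inverse projection to a larger event set given by the context. The synchronous product is denoted by $\parallel$. We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

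Let $\Sigma_u$ and $\Sigma_o$ be the sets of uncontrollable and of observable events, let $L$ be prefix-closed, and let $M\subseteq L$. The language $M$ is \emph{controllable} with respect to $L$ if $\overline M\Sigma_u\cap L\subseteq\overline M$. It is \emph{normal} with respect to $L$ if $\overline M$ contains every word of $L$ that has the same observable projection as a word of $\overline M$. It is \emph{$L_m$-closed} if $M=\overline M\cap L_m$.

\begin{definition}[Architecture]
An \emph{architecture} is a finite rooted tree with at least two nodes, together with three sets of nodes $V_s$, $V_o$, and $V_{uo}$. Leaves are called \emph{subsystems} and inner nodes \emph{coordinators}. The set $V_s$ of \emph{supervised} nodes contains all leaves, and $V_o\cup V_{uo}$ contains all coordinators. The \emph{depth} is the maximal number of coordinators on a branch.
\end{definition}

We write $v'\preceq v$ if $v'$ is $v$ or an ancestor of $v$. An \emph{instance} of an architecture consists of the following data.
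\begin{enumerate}
\item Pairwise disjoint, possibly empty, finite sets $E_v$ of events \emph{owned} by the nodes $v$, and subsets $\Sigma_u$ and $\Sigma_o$ of their union $\Sigma$. Only nodes of $V_o$ may own observable events, and only nodes of $V_{uo}$ may own unobservable events. We put
\[
\Sigma_v=\bigcup_{v'\preceq v}E_{v'},\qquad O_v=\Sigma_v\cap\Sigma_o,\qquad P_v=P_{\Sigma_v},\qquad Q_v=P_{O_v}.
\]
\item A generator $G_v$ over $\Sigma_v$ for every node $v$. The languages generated and marked by the product of all $G_{v'}$ with $v'\preceq v$ are denoted by $L_v$ and $L_{m,v}$.
\item A generator of a language $K_i\subseteq L_{m,i}$ for every leaf $i$. The specification is the product $K$ of the languages $K_i$.
\end{enumerate}
The last item says that $K$ is conditionally decomposable with respect to the tree. For a supervised node $v$, let $v^-$ be its nearest supervised proper ancestor.

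\begin{definition}\label{def:cond}
A language $M\subseteq K$ is \emph{conditionally controllable} (\emph{conditionally normal}) if, for every supervised node $v$, the language $P_v(M)$ is controllable (normal) with respect to $L_v\parallel\overline{P_{v^-}(M)}$. It is \emph{conditionally closed} if, for every supervised node $v$, the language $P_v(M)$ is $(L_{m,v}\parallel P_{v^-}(M))$-closed. The second factors are omitted if $v^-$ does not exist.
\end{definition}

A supervised root with two leaves gives the notions of~\cite{revisited,maxperm}, where our event sets $\Sigma_i$ are written $\Sigma_{i+k}$. An unsupervised root gives the relaxed notions of~\cite{relaxed}. An unsupervised root above supervised group coordinators gives the three-level notions of~\cite{combined}. The next lemma extends an observation of~\cite{relaxed}.

\begin{lemma}\label{lem:fixed}
None of the three notions of Definition~\ref{def:cond} changes if the second factors are omitted at all nodes.
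\end{lemma}
\begin{proof}
We proceed from the root. Assume that $P_{v^-}(M)$ has the property in question without the second factor. Let $s\in\overline{P_v(M)}$ and $w\in L_v$. In the case of controllability, $w\in s\Sigma_u$ implies $P_{v^-}(w)\in\overline{P_{v^-}(M)}$. In the case of normality, $Q_v(w)=Q_v(s)$ implies the same. In the case of closedness, $s\in L_{m,v}$ implies $P_{v^-}(s)\in P_{v^-}(M)$. Hence the second factor excludes none of the words tested by the condition at $v$.
\qed\end{proof}

From now on we use the conditions in this form. They are preserved by arbitrary unions. Therefore $K$ has a supremal conditionally controllable and conditionally normal sublanguage, denoted by $\supCN$. It also has a supremal sublanguage with all three properties, denoted by $\supCL$.

\section{Classification of architectures}\label{sec:main}
\begin{definition}[Forks and guards]
A node $v$ is a \emph{fork} if the subtrees of two different children of $v$ contain nodes of $V_o$. The fork is \emph{hidden} if some node $v'\preceq v$ belongs to $V_{uo}$. A \emph{guard} of a node $v$ is a supervised node $v'\succeq v$ such that the path from $v$ to $v'$ contains no node of $V_o$, except possibly $v$.
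\end{definition}

Thus a guard $v'$ of $v$ satisfies $\Sigma_{v'}\supseteq\Sigma_v$ and $O_{v'}=O_v$. A supervised node is its own guard.

Recall that a set is in the class $\Sigma^1_1$ if it is defined by an existential set quantifier followed by an arithmetical condition. Completeness for this class refers to computable many-one reductions. A $\Sigma^1_1$-complete set is not arithmetical; in particular, it is not recursively enumerable~\cite{Rogers}.

\begin{theorem}\label{thm:main}
Fix an architecture.
\begin{enumerate}
\item If it has no hidden fork, then $\supCN$ is regular and computable for every instance. Otherwise, $\supCN$ is $\Sigma^1_1$-complete for some instance, and the problem whether $\supCN\ne\emptyset$ is $\Sigma^1_1$-complete.
\item If every hidden fork has a guard, then $\supCL$ is regular and computable for every instance. Otherwise, $\supCL$ is $\Sigma^1_1$-complete for some instance, and the problem whether $\supCL\ne\emptyset$ is $\Sigma^1_1$-complete.
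\end{enumerate}
In the computable cases, for depth $d$, a generator is obtained in time $\exp_{O(d)}$ of the size of the instance.
\end{theorem}

\begin{corollary}
If all coordinators are supervised, then $\supCL$ is regular and computable for every tree and every set of observable events. If all coordinator events are observable, then both supremal languages are regular and computable, whichever coordinators are supervised.
\end{corollary}

The question of~\cite{revisited} is the case of one coordinator and $\Sigma_o=\Sigma$.

\begin{example}
Consider one coordinator that may own unobservable events and two subsystems that may own observable events. The root is a hidden fork, so $\supCN$ is not computable. The language $\supCL$ is computable if the coordinator is supervised, as in~\cite{revisited,maxperm}. It is not computable in the relaxed architecture of~\cite{relaxed}.
\hfill$\triangleleft$
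\end{example}

\section{Operators represented by two-way automata}\label{sec:op}
A subtree responds to a restriction $Y$ imposed from above by its own supremal sublanguage. Since $Y$ is itself unknown, we need a finite description of this response that is valid for all languages $Y$, regular or not.

A \emph{two-way automaton} $\A$ over an event set $B$ has finitely many states, an initial state $q_0$, and a natural number, the \emph{priority}, for every state. For every state $q$ and every $b\in B\cup\{\bot\}$, it has a positive Boolean formula $\delta(q,b)$. The atoms are true, false, $\inp$, and pairs $(q',m)$ of a state and a move $m\in B\cup\{0,-1\}$. The move $-1$ is not used if $b=\bot$.

Given $X\subseteq B^*$, Verifier and Refuter play on pairs $(q,w)$ with $w\in B^*$. They evaluate $\delta(q,b)$, where $b$ is the last letter of $w$, or $\bot$ if $w=\eps$. Verifier resolves disjunctions and Refuter resolves conjunctions. The atoms true, false, and $\inp$ end the play, and $\inp$ is true if and only if $w\in X$. The atom $(q',m)$ leads to state $q'$ at the word $wm$ if $m\in B$, at $w$ if $m=0$, and at $w$ without its last letter if $m=-1$. Verifier wins a finite play if it ends with a true atom. She wins an infinite play if the greatest priority seen infinitely often is even. Let $\A(X)$ be the set of words $w$ such that she wins from $(q_0,w)$. This set is monotone in $X$.

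\begin{definition}
Let $A\subseteq B$. An \emph{operator from $A$ to $B$} maps languages over $A$ to languages over $B$. An operator $F$ is \emph{representable} if there is a two-way automaton $\A$ over $B$ with $F(Y)=\A(P^{-1}(Y))$ for all $Y\subseteq A^*$.
\end{definition}

Let $\Int(X)$ be the set of words all of whose prefixes are in $X$. The \emph{dual} of $F$ is the operator $Y\mapsto B^*\setminus F(A^*\setminus Y)$. For a monotone operator $F$ from $A$ to $A$, let $F^\nu(Y)$ be the greatest language $Y'$ such that $Y'\subseteq Y\cap F(Y')$.

\begin{lemma}\label{lem:easy}
Inverse projections and constant operators given by nondeterministic finite automata are representable. Representable operators are closed under union, intersection, composition, duals, and $F\mapsto F^\nu$. If $F$ is representable and $e$ is an event, then so are the operators that map $Y$ to $\overline{F(Y)}$, to $\Int(F(Y))$, and to $\{w\mid we\in F(Y)\}$. All these constructions take polynomial time.
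\end{lemma}
\begin{proof}
An inverse projection is represented by the formula $\inp$. A finite automaton is simulated backwards by the moves $-1$. Union, intersection, and the quotient by $e$ need one new initial state. For the prefix closure, Verifier first extends the word in a new state of priority 1. For $\Int$, Refuter first shortens the word. For the dual, exchange $\wedge$ with $\vee$ and true with false, and add 1 to all priorities. This is correct because parity games are determined.

For composition, let $\A$ represent an operator from $A$ to $B$, and let $\A'$ represent an operator from $B$ to $C$. Extend $\A$ to $C$ by $\delta(q,c)=(q,-1)$ for $c\in C\setminus B$. A play from $w\in C^*$ then simulates a play from $P_B(w)$, with finitely many extra moves before each step. In $\A'$, replace $\inp$ by a move $0$ to the initial state of the extended automaton.

For $F^\nu$, add an initial state $q_*$ whose priority is even and greater than all the others. Replace every old atom $\inp$ by $(q_*,0)$, and put $\delta(q_*,b)=\inp\wedge(q_0,0)$. Let $Z$ be the set of words from which Verifier wins in state $q_*$. Her strategy, followed until the first return to $q_*$, wins the old game with input $Z$. Hence $Z\subseteq Y\cap F(Z)$. Conversely, let $Y'\subseteq Y\cap F(Y')$. From a word of $Y'$, she follows a winning strategy of the old game with input $Y'$ and starts again at each return to $q_*$. A play with infinitely many returns is won by the priority of $q_*$, and any other play is won by the last strategy. Hence $Y'\subseteq Z$.
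\qed\end{proof}

The essential closure property is the following one. It allows us to erase any events that the argument of the operator does not use. For $X\subseteq B^*$ and $D\subseteq B$, put $\forall_D(X)=\{z\in D^*\mid P_D^{-1}(z)\subseteq X\}$.

\begin{lemma}\label{lem:proj}
Let $F$ be a representable operator from $A$ to $B$, and let $A\subseteq D\subseteq B$. Then $P_D\circ F$ and $\forall_D\circ F$ are representable operators from $A$ to $D$. Their automata are computable in exponential time.
\end{lemma}
\begin{proof}
By duality it suffices to treat $P_D\circ F$. Let $\A$ represent $F$. For $X\subseteq B^*$ and $u\in B^*$, let $T(X,u)$ be the tree $B^*$ in which a node $w$ has the label $(b,\beta,\mu)$. Here $b$ is the last letter of $w$ or $\bot$, the bit $\beta$ indicates $w\in X$, and the bit $\mu$ indicates $w=u$. Consider the automaton that descends from the root to the node with $\mu=1$ and then runs $\A$. Lemma~\ref{lem:vardi} converts it to a one-way nondeterministic automaton $\N$ that accepts $T(X,u)$ if and only if $u\in\A(X)$. By monotonicity, $z\in P_D(F(Y))$ if and only if there exist
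\begin{equation}\label{eq:objects}
u\in P_D^{-1}(z),\quad X\subseteq P^{-1}(Y),\quad\text{and an accepting run of $\N$ on $T(X,u)$.}
\end{equation}

We construct an automaton over $D$ in which Verifier exhibits these objects, beginning at the node $u$. While a node $w$ of the tree is being discussed, the automaton stands at $P_D(w)$. Verifier names a transition of $\N$ for this node. It consists of a state $p$, a label $(b,\beta,\mu)$, and successor states $(p_a)_{a\in B}$. She must take $\mu=1$ at the first node and $\mu=0$ afterwards. Refuter then has three options.
\begin{enumerate}
\item If $\beta=1$, he may end the play with the atom $\inp$.
\item He may pass to a child $wa$, other than the child from which the play has just ascended. The move is $a$ if $a\in D$, and $0$ otherwise. The next transition must have the state $p_a$ and the last letter $a$.
\item If he has never passed to a child, he may ask for the parent. If $b=\bot$, the play ends, and Verifier wins if $p$ is initial and the automaton stands at $\eps$. If $b\in B\setminus D$, the move is $0$. If $b\in D$, Verifier loses unless $b$ is the last letter of the current word, and the move is $-1$. The next transition must have $p$ as its successor state in direction $b$.
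\end{enumerate}
The states record the transition and the direction of the last step. They have priority 1 while the play ascends, and the priorities of $\N$ once it descends.

A winning strategy from $z$ reaches the root after finitely many ascents. It thereby spells a word $u$ backwards, and $P_D(u)=z$. Every node of the tree is then reached by exactly one sequence of choices of Refuter. Hence the strategy defines a set $X$ and an accepting run on $T(X,u)$. Since $A\subseteq D$, the atom $\inp$ is true at $P_D(w)$ if and only if $P_A(w)\in Y$. Thus the first option ensures $X\subseteq P^{-1}(Y)$. Conversely, objects as in~(\ref{eq:objects}) define a winning strategy.
\qed\end{proof}

The next lemma is a form of the regularity of winning regions of pushdown games~\cite{Cachat,Serre}.

\begin{lemma}\label{lem:reg}
If an automaton of size $n$ represents an operator $F$ from $A$ to $B$, then a generator of $F(A^*)$ is computable in time $2^{n^{O(1)}}$.
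\end{lemma}
\begin{proof}
Here $\inp$ is always true. Let $\mathrm{Win}(w)$ be the set of states from which Verifier wins at $w$. A play from $wb$ either remains among the extensions of $wb$, or reaches $w$, where the winner is given by $\mathrm{Win}(w)$. Hence $\mathrm{Win}(wb)$ depends only on $\mathrm{Win}(w)$ and $b$. These sets are the states of a generator of $F(A^*)$.

To test whether $q\in\mathrm{Win}(w)$, construct $\N$ as above with $q$ as the initial state of $\A$. A finite parity game determines, for each last letter, the states from which $\N$ accepts the subtree with $\beta=1$ and $\mu=0$ everywhere. It remains to find a run along the path to $w$, which takes time polynomial in $|w|$ and in the size of $\N$. A breadth-first construction of the generator needs only words of length at most $2^n$.
\qed\end{proof}

\section{Computation of supremal sublanguages}\label{sec:pos}
We treat both supremal languages together. The \emph{condition of} a supervised node $v$ requires that $P_v(M)$ be controllable and normal with respect to $L_v$. In the case of $\supCL$, it also requires that $P_v(M)$ be $L_{m,v}$-closed.

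Let $K'\subseteq B^*$ be regular, let $\C$ be a set of conditions preserved by arbitrary unions, and let $A\subseteq B$. The \emph{solution operator} of $(K',\C)$ with input $A$ maps $Y\subseteq A^*$ to the supremal sublanguage of $K'\cap P^{-1}(Y)$ that satisfies $\C$. It is representable if $\C=\emptyset$. If it is representable with input $A$, then the same automaton represents it with any smaller input. We now give two ways of building solution operators.

\begin{lemma}\label{lem:add}
Let the solution operator $S$ of $(K',\C)$ with input $A$ be representable. Let $U$ be a set of supervised nodes $v$ with $O_v=A$, $\Sigma_v\subseteq B$, and $P_v(K')\subseteq L_{m,v}$. Then the solution operator remains representable when the conditions of the nodes of $U$ are added to $\C$.
\end{lemma}
\begin{proof}
For $v\in U$, let $X_v(Y)$ be the set of all $w\in\Sigma_v^*$ such that
\begin{align}
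we\in L_v&\ \Rightarrow\ we\in\overline{P_v(S(Y))}\qquad\text{for all }e\in(\Sigma_u\cap\Sigma_v)\cup\{\eps\},\label{eq:cn}\\
w\in L_{m,v}&\ \Rightarrow\ w\in P_v(S(Y)),\label{eq:cl}
\end{align}
where (\ref{eq:cl}) is required only in the case of $\supCL$. Put
\[
F(Y)=\Int\Bigl(\,\bigcap_{v\in U}\forall_A(X_v(Y))\Bigr).
\]
As $A\subseteq\Sigma_v$, Lemmas~\ref{lem:easy} and~\ref{lem:proj} show that $F$ and $S\circ F^\nu$ are representable. We claim that $S\circ F^\nu$ is the new solution operator.

Let $Z=F^\nu(Y)$ and $M=S(Z)$. Then $M\subseteq K'\cap P^{-1}(Y)$, and $M$ satisfies $\C$. Since $P_A(M)\subseteq Z\subseteq F(Z)$, every $w\in\Sigma_v^*$ with $P_A(w)\in P_A(\overline M)$ belongs to $X_v(Z)$. Thus (\ref{eq:cn}) gives normality and controllability of $P_v(M)$, and (\ref{eq:cl}) gives closedness.

Conversely, let $M'\subseteq K'\cap P^{-1}(Y)$ satisfy the old and the new conditions, and put $Y'=P_A(M')$. Then $Y'\subseteq Y$ and $M'\subseteq S(Y')$. Consider $w\in\Sigma_v^*$ with $P_A(w)\in\overline{Y'}$. If $w\notin L_v$, then $w\in X_v(Y')$ trivially. If $w\in L_v$, then $w\in\overline{P_v(M')}$ by normality, and $w\in X_v(Y')$ by the remaining requirements at $v$. Hence $Y'\subseteq F(Y')$. It follows that $Y'\subseteq Z$ and $M'\subseteq M$.
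\qed\end{proof}

For a node $v$, let $B_v$ be the union of the sets $\Sigma_i$ and $K_v$ the product of the languages $K_i$ over the leaves $i\succeq v$. For different children $c$ and $c'$ of $v$, we have $B_c\cap B_{c'}=\Sigma_v$. The subtrees of the children can be joined if their common projection is determined by observations. By this we mean that, for a fixed regular language $R_v\subseteq\Sigma_v^*$,
\begin{equation}\label{eq:tr}
P_v(M)=\{w\in R_v\mid Q_v(w)\in Q_v(M)\}.
\end{equation}
This condition is preserved by unions.

\begin{lemma}\label{lem:join}
For every child $c$ of $v$, let $P_v(K_c)\subseteq R_v$, and let the solution operator $S_c$ of $(K_c,\C_c)$ with input $O_v$ be representable. Let $\C$ require~(\ref{eq:tr}) and, for every $c$, that $P_{B_c}(M)$ satisfy $\C_c$. Then the solution operator of $(K_v,\C)$ with input $O_v$ is representable.
\end{lemma}
\begin{proof}
The operator
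\[
F(Y)=\bigcap_c\forall_{O_v}\bigl((\Sigma_v^*\setminus R_v)\cup P_v(S_c(Y))\bigr)
\]
is representable. So is the operator that maps $Y$ to the product $M$ of the languages $S_c(Z)$, where $Z=F^\nu(Y)$. From $Z\subseteq F(Z)$ and $S_c(Z)\subseteq K_c\cap P^{-1}(Z)$ we obtain
\begin{equation}\label{eq:same}
P_v(S_c(Z))=\{w\in R_v\mid Q_v(w)\in Z\}\qquad\text{for every }c.
\end{equation}
By Lemma~\ref{lem:prod}, $P_{B_c}(M)=S_c(Z)$. Thus $P_v(M)$ is the language~(\ref{eq:same}), and $M$ satisfies $\C$.

Conversely, let $M'\subseteq K_v\cap P^{-1}(Y)$ satisfy $\C$, and put $Y'=Q_v(M')$. Then $P_{B_c}(M')\subseteq S_c(Y')$ for all $c$. Together with~(\ref{eq:tr}), this gives $Y'\subseteq F(Y')$. Hence $Y'\subseteq Z$ and $M'\subseteq M$.
\qed\end{proof}

Condition~(\ref{eq:tr}) holds for every $M$ if $\Sigma_v\subseteq\Sigma_o$ and $R_v=\Sigma_v^*$. It is also enforced by a guard, and this is where closedness enters.

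\begin{lemma}\label{lem:guard}
Let $v'$ be a guard of $v$, and let $R_v=P_v(L_{m,v'})$. Then $P_v(K)\subseteq R_v$, and every conditionally normal and conditionally closed language $M\subseteq K$ satisfies~(\ref{eq:tr}).
\end{lemma}
\begin{proof}
The inclusion follows from $P_{v'}(K)\subseteq L_{m,v'}$. Let $w\in L_{m,v'}$ and $Q_v(w)\in Q_v(M)$. Since $O_{v'}=O_v$, normality gives $w\in\overline{P_{v'}(M)}$, and closedness gives $w\in P_{v'}(M)$. Hence $P_{v'}(M)=\{w\in L_{m,v'}\mid Q_v(w)\in Q_v(M)\}$. Now apply $P_v$.
\qed\end{proof}

Call a node \emph{linear} if the nodes of $V_o$ in its subtree lie on one branch. The sets $O_{v'}$ of the nodes $v'$ in such a subtree are linearly ordered by inclusion. All leaves are linear. Call a node a \emph{junction} if it is not linear and has at least two children.

\begin{algorithm}[Solution operator of a subtree]\label{alg}
Assume that a regular language $R_v$ is given for every junction $v$, and that $P_v(K_i)\subseteq R_v$ for all leaves $i\succeq v$. Construct an operator $S_v$ from $O_v$ to $B_v$ as follows.
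\begin{enumerate}
\item If $v$ is linear, start with $(K_v,\emptyset)$. Group the supervised nodes $v'\succeq v$ by the sets $O_{v'}$. Add the conditions of the groups by Lemma~\ref{lem:add}, from the largest set to the smallest, reducing the input before each step. Finally, reduce the input to $O_v$.
\item Otherwise, construct $S_c$ for every child $c$ and reduce its input to $O_v$. If $v$ is a junction, combine these operators by Lemma~\ref{lem:join}. Then, if $v$ is supervised, add its condition by Lemma~\ref{lem:add}.
\end{enumerate}
\end{algorithm}

\begin{proof}[of the positive parts of Theorem~\ref{thm:main}]
We first choose the languages $R_v$. Let $v$ be a junction. If no node $v'\preceq v$ is in $V_{uo}$, take $R_v=\Sigma_v^*$. In part~1 this is always the case, because the subtree of $v$ contains a fork and this fork is not hidden. In part~2, every remaining junction has a guard. Indeed, if the subtree of some child contains no node of $V_o$, then any of its leaves is a guard of $v$. Otherwise, $v$ is a hidden fork and has a guard by assumption. Take $R_v$ from Lemma~\ref{lem:guard}.

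Intersect every $K_i$ with $P^{-1}(R_v)$ for all junctions $v\preceq i$. This does not change $K$. Apply Algorithm~\ref{alg} to the root $r$. By Lemmas~\ref{lem:add} and~\ref{lem:join}, $S_r(O_r^*)$ is the supremal sublanguage of $K$ that satisfies the conditions of all supervised nodes and satisfies~(\ref{eq:tr}) at all junctions. By the choice of $R_v$, the latter conditions follow from the former. Hence $S_r(O_r^*)$ is the required language, and Lemma~\ref{lem:reg} gives its generator. The constructions of Lemmas~\ref{lem:easy} and~\ref{lem:proj} are nested to depth $O(d)$, which gives the time bound.
\qed\end{proof}

\section{Hidden forks}\label{sec:neg}
A word belongs to a supremal language if and only if it belongs to some set $M$ that satisfies the defining conditions. These conditions are arithmetical in $M$, so membership and nonemptiness are in $\Sigma^1_1$. It remains to prove hardness.

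As is usual in decentralized problems~\cite{PR90,Tripakis,Yin}, two observers will see successive configurations of a machine. In our case, normality forces one subsystem to accept a hidden copy of the configuration it observes. This copy can be marked only if the other subsystem retains \emph{some} successor configuration. The supremal language therefore retains exactly the configurations with an infinite computation.

\subsection{The machine}
We use a complete deterministic finite transducer over an alphabet $\Gamma$ that contains the letters $1$ and $\dagger$. On a word $x=x_1\cdots x_k$, it outputs a word $o_j$ after the letter $x_j$. Its last state determines a set $\Fin(x)$ of the form $\{f\}$ or $f1^*$, where $f\in\Gamma^*$. The \emph{successors} of $x$ are the words of $o_1\cdots o_k\Fin(x)$. Let $W$ be the set of words that begin an infinite sequence of successive words without $\dagger$.

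\begin{lemma}\label{lem:machine}
The transducer can be chosen so that
\begin{enumerate}
\item a word is in $W$ if and only if it has a successor in $W$;
\item if $x\in W$ and $\Fin(x)$ is infinite, then $x$ has infinitely many successors in $W$;
\item there is a computable sequence of words $x(e)$, $e\in\mathbb N$, each without $\dagger$ and with one successor, such that $\{e\mid x(e)\in W\}$ is $\Sigma^1_1$-complete.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a one-tape Turing machine that is deterministic except for one instruction. This instruction is executed at the right end of the used tape and appends a separator and a block $1^n$ of arbitrary length. It is followed by a terminating subroutine that works only on this block and replaces $n$ by the exponent of 2 in $n+1$. On input $e$, the machine generates a sequence of numbers in this way. After each number, it checks that the sequence belongs to the tree $\mathcal T_e$ of Lemma~\ref{lem:kleene}, and it halts if the check fails. Thus it has an infinite computation if and only if $\mathcal T_e$ has an infinite branch.

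Let $x(e)$ be the initial configuration, and let the first step be deterministic. A transducer with bounded delay computes one step on the usual encoding of configurations, and the guessed block is part of its final output. On a halting configuration, and on a word that is not a configuration, let the final output be $\dagger$. A word containing $\dagger$ is not a configuration, so its successor contains $\dagger$ as well. This gives items 1 and~3. After the guessing instruction, membership in $W$ depends on $n$ only through the exponent of 2 in $n+1$. This gives item~2.
\qed\end{proof}

\subsection{The instance}
Let $\ell$ be a hidden fork. Let $a_1,\dots,a_m$ be the topmost nodes of $V_o$ strictly below $\ell$; then $m\ge2$. A node of $V_{uo}$ at or above $\ell$ owns the unobservable events
\[
H=\Gamma\cup\{\alpha_1,\alpha_2,\iota,\#\}.
\]
The node $\ell$ owns two further events $g$ and $g'$. They may be observable or unobservable, whichever the architecture allows. The node $a_i$ owns an observable copy $\gamma^i$ of every $\gamma\in\Gamma$ and an observable end marker $\$^i$. There are no other events, and $\Sigma_u=H\cup\{g,g'\}$. We call the event set $\Sigma_{a_i}$ \emph{side $i$}. Its \emph{type} is $\theta=1$ if $i=1$, and $\theta=2$ otherwise.

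With $x$, $o_j$, and $\Fin(x)$ as above, define the following languages on side $i$:
\begin{align*}
\mathit{Dem}_i&=\{\alpha_\theta\,x_1x_1^i\cdots x_kx_k^i\,\$^i\mid x\in\Gamma^*\},\\
\mathit{Off}_i&=\{\alpha_{3-\theta}\,x_1o_1^i\cdots x_ko_k^i\,f^i\,\$^i\mid x\in\Gamma^*,\ f\in\Fin(x)\},\\
\mathit{Esc}_i&=\bigl(\overline{\mathit{Dem}_i\cup\mathit{Off}_i}\setminus\mathit{Dem}_i\bigr)\#.
\end{align*}
Preceded by $g$, the words of the first two languages are called the \emph{demand} for $x$ and the \emph{offers} for $x$. Every prefix of a demand or an offer, except $\eps$ and a complete demand, can thus be terminated by $\#$. Fix a word $y_0\in\Gamma^*$, let $J$ be the prefix closure of $\{\alpha_1,\alpha_2\}\Gamma^*\#\cup\{\#,\iota\}$, and put
\[
\Lambda_i=g\bigl(\mathit{Dem}_i\cup\mathit{Off}_i\cup\mathit{Esc}_i\cup\{\iota\,y_0^i\,\$^i\}\bigr)\cup g'J.
\]
These languages are regular, and they all have the same projection onto $\Sigma_\ell$.

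For $v\succeq a_i$, let $G_v$ be a nonblocking generator of $\Lambda_i$. For every other node $v$, let $G_v$ be a nonblocking generator of $P_v(\Lambda_1)$. Then $L_v=L(G_v)$ and $L_{m,v}=L_m(G_v)$ for all $v$. The specification of a leaf at or below $a_i$ is $\Lambda_i$ without the demands for words containing $\dagger$. The specification of any other leaf is its marked language, which imposes no restriction.

Say that a word of side $i$ \emph{displays} $y\in\Gamma^*$ if its projection onto $E_{a_i}$ is $y^i\$^i$. The demand for $x$ displays $x$, and an offer for $x$ displays a successor of $x$. Let $M_i$ consist of the words of $\Lambda_i$ that display nothing or display a word of $W$. Put $M_*=M_1\parallel\dots\parallel M_m$. Then $M_*\subseteq K$.

\begin{lemma}\label{lem:upper}
Let $M\subseteq K$ be conditionally controllable and conditionally normal. Then $M\subseteq M_*$. If $M\ne\emptyset$, then $y_0\in W$.
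\end{lemma}
\begin{proof}
There is a leaf at or below $a_i$, so $P_{a_i}(M)$ is controllable and normal with respect to $\overline{\Lambda_i}$. Let $X$ be the set of words displayed in $\overline{P_{a_i}(M)}$ for some $i$. Consider $x\in X$, displayed on a side $i$ of type $\theta$. All words of $\overline{\Lambda_i}$ that display $x$ begin with $g$ and have the same observation. By normality, the demand for $x$ is in $\overline{P_{a_i}(M)}$. It has no proper extension in $\Lambda_i$, so it equals $P_{a_i}(s)$ for some $s\in M$. In particular, $x$ does not contain $\dagger$.

Let $j$ be a side of the other type. The word $P_{a_j}(s)$ belongs to $\Lambda_j$, and its projection onto $\Sigma_\ell$ is $g\alpha_\theta x$. Hence it is an offer for $x$, and $x$ has a successor in $X$. It follows that $X\subseteq W$, that is, $M\subseteq M_*$.

If $M\neq\emptyset$, controllability gives $g\iota\in\overline{P_{a_1}(M)}$. The only extension of this word in $\Lambda_1$ displays $y_0$. Thus $y_0\in X$.
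\qed\end{proof}

\begin{lemma}\label{lem:lower}
If $y_0\in W$, then $M_*$ is nonempty, conditionally controllable, and conditionally normal. If, in addition, $\ell$ has no guard, then $M_*$ is conditionally closed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:machine}(1), for every $i$,
\[
P_\ell(M_i)=g\bigl(\{\alpha_1,\alpha_2\}(W\cup\Gamma^*\#)\cup\{\#,\iota\}\bigr)\cup g'J.
\]
Hence $P_{a_i}(M_*)=M_i$ by Lemma~\ref{lem:prod}. Consider a nonempty word of $\overline{\Lambda_i}$ that displays no word outside $W$. It is in $M_i$, or it can be terminated by $\#$, or it is a prefix of $g\iota y_0^i\$^i$. Thus $\overline{M_i}$ consists exactly of the words of $\overline{\Lambda_i}$ that display no word outside $W$. This property depends only on the events of $E_{a_i}$, which are observable and controllable. Therefore $M_i$ is controllable, normal, and $\Lambda_i$-closed. This settles all nodes $v\succeq a_i$.

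Every other node $v$ has the event set $H\cup\{g,g'\}$, $H$, or $\emptyset$. In each case, the displayed formula gives $\overline{P_v(M_*)}=L_v$, so controllability and normality hold. If $v$ lies outside the subtree of $\ell$, then $P_v(M_*)=L_{m,v}$, both being $J$ or both being $\{\eps\}$, so closedness holds too. A supervised node in the subtree of $\ell$ that is not at or below any $a_i$ is a guard of $\ell$.
\qed\end{proof}

\begin{proof}[of the negative parts of Theorem~\ref{thm:main}]
For part~1 let $\ell$ be any hidden fork, and for part~2 let it be a hidden fork without a guard. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the supremal language in question is $M_*$ if $y_0\in W$, and it is empty otherwise. Taking $y_0=x(e)$ shows that nonemptiness is $\Sigma^1_1$-hard.

Now fix $y_0\in W$. Given $e$, compute a word $s_e$ whose projection to side 1 is the demand for $x(e)$ and whose projection to every other side is the unique offer for $x(e)$. Then $s_e\in M_*$ if and only if $x(e)\in W$. Hence $M_*$ is $\Sigma^1_1$-hard.
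\qed\end{proof}

\begin{remark}
The problem of~\cite{revisited} assumes that $\overline K$ is conditionally decomposable as well. Our instances have this property. For $y_0\in W$, so does $\overline{M_*}$; hence the hardness is not caused by conflicts between the sides.

To see this for $M_*$, consider a word whose projections belong to the languages $\overline{M_i}$. If it is empty or contains $g'$, $\iota$, or $\#$, it can clearly be completed to a word of $M_*$. Otherwise, if no side has completed a demand, append $\#$. If some side has completed the demand for $x$, then $x\in W$. All sides of its type can complete this demand, and the other sides can complete an offer that displays a word of $W$, by items 1 and~2 of Lemma~\ref{lem:machine}. The same argument, with arbitrary offers, applies to $K$.
\end{remark}

\section{Complexity under full observation}\label{sec:cx}
If $\Sigma_o=\Sigma$, then $\supCN$ is the supremal conditionally controllable sublanguage. In the worst case, every level of coordinators then costs exactly one exponential.

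\begin{theorem}\label{thm:cx}
Fix $d\ge1$, and consider instances with $\Sigma_o=\Sigma$ whose architecture is part of the input and has depth at most $d$. Generators of $\supCN$ and $\supCL$ are computable in time $\exp_d(n^{O(1)})$, where $n$ is the size of the input. For both languages, nonemptiness is $d$-EXPTIME-complete.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Apply Lemma~\ref{lem:join} with $R_v=\Sigma_v^*$ at every coordinator, and then Lemma~\ref{lem:add} at every supervised node. The operations $\forall_{O_v}$ are now identities. The operator $P_v\circ S$ in Lemma~\ref{lem:add} needs no projection either. At a leaf it is $S$, and at a coordinator it is the operator $F^\nu$ of Lemma~\ref{lem:join}, by~(\ref{eq:same}). Thus Lemma~\ref{lem:proj} is used only for $P_v\circ S_c$, where $c$ is a child of $v$.

If $c$ is a leaf, this operator has an automaton of polynomial size. Take the product of the generator of $L_c$ with a complete automaton for $K_c$, and denote its transition function by $f$. Consider the graph with the edges $(q,w)\to(f(q,e),wP_v(e))$, where $w\in\Sigma_v^*$. A pair $(q,w)$ is a \emph{target} if $q$ accepts $K_c$ and $w\in Y$. Let $\mathit{Good}$ be the greatest set of pairs that is closed under uncontrollable edges and in which every pair has a path to a target within the set. For $\supCL$, require also that its pairs with a marked plant state be targets. As in~\cite{WR87}, $S_c(Y)$ consists of the words whose paths stay in $\mathit{Good}$ and end in a target. Indeed, these words satisfy the condition of $c$, and the pairs visited by any solution form a set with the stated properties.

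Let $\hat e=e$ for $e\in\Sigma_v$ and $\hat e=0$ otherwise. Let $t_q$ be $\inp$ if $q$ accepts $K_c$, and false otherwise. Membership in $\mathit{Good}$ is expressed by states $\mathit{good}_q$ of priority 2 and $\mathit{reach}_q$ of priority 1 with the formulas
\begin{align*}
\mathit{good}_q:&\quad(\mathit{reach}_q,0)\wedge\bigwedge_{e\in\Sigma_u}(\mathit{good}_{f(q,e)},\hat e),\\
\mathit{reach}_q:&\quad t_q\vee\bigvee_e\bigl((\mathit{reach}_{f(q,e)},\hat e)\wedge(\mathit{good}_{f(q,e)},\hat e)\bigr),
\end{align*}
where only defined transitions are considered. For $\supCL$, add the conjunct $t_q$ to $\mathit{good}_q$ if the plant state of $q$ is marked. To obtain $P_v\circ S_c$, let Verifier trace a path backwards from a target to the initial pair in states of priority 1, while Refuter may test $\mathit{Good}$ at any point.

By induction, $S_v$ has size $\exp_{h-1}(n^{O(1)})$ if the subtree of $v$ has depth $h\ge1$. Lemma~\ref{lem:reg} adds the last exponential.

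\smallskip
\emph{Lower bound.} We use nested counters in the manner of Stockmeyer~\cite{Stockmeyer}. By Lemma~\ref{lem:alt}, it suffices to simulate an alternating machine that halts on all computations and uses at most $\exp_{d-1}(N)$ cells. Here $N\ge2$ exceeds the input length and is polynomial in it. We assume binary branching and let accepting configurations repeat forever.

The architecture is a chain $v_1,\dots,v_{d+1}$ of supervised nodes, with root $v_1$. A \emph{round} consists of an uncontrollable input bit owned by $v_1$, followed by one controllable letter owned by each of $v_1,\dots,v_{d+1}$ in turn. The letters of $v_j$ form \emph{track} $j$. Track 1 starts in the first round. Every other track consists of idle letters until it starts, if it ever does, and it is never idle afterwards. A letter may carry a flag, which begins a \emph{block}. Put $T_{d+1}=N$ and $T_j=T_{j+1}2^{T_{j+1}}$ for $2\le j\le d$. Then $T_2\ge\exp_{d-1}(N)$. \emph{Correct} tracks are the prefixes of the following sequences.
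\begin{itemize}
\item Track $d+1$ is always correct. It \emph{rings} $N$ rounds after its start.
\item For $2\le j\le d$, from its start, track $j$ lists $0,1,2,\dots$ modulo $2^{T_{j+1}}$ in blocks of $T_{j+1}$ bits, least significant bit first. Such a track, correct or not, rings at the first flag that follows a block of ones.
\item Track 1 lists, in blocks of length $T_2$, a computation without a rejecting state. A step is resolved in the first round of the new block: a universal step by the input bit, and an existential step by a bit included in the letter of $v_1$.
\end{itemize}
A correct track $j\ge2$ rings exactly $T_j$ rounds after its start.

For $j\le d$, say that \emph{test $j$ succeeds} after a sequence of rounds in each of the following cases.
\begin{enumerate}
\item Track $j$ has not started.
\item Track $j+1$ started together with track $j$ and has not rung, and the last letter of track $j$ is the one required at that place of the first block.
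\item Track $j+1$ started in a round $r$ in which track $j$ was running, and it rings in the last round. The last letter of track $j$ has the same flag as the letter of round $r$ and follows from it by the local rule.
\end{enumerate}
For a counter, the local rule flips a bit if and only if all earlier bits of its block are ones. For track 1, it determines a cell from the three cells around it in the previous configuration and from the bit that resolves the step, and it forbids the rejecting state. Test $j$ depends only on the input bits and on tracks $j$ and $j+1$. It is evaluated by a generator of polynomial size.

Let $v_j$, $j\le d$, also own an uncontrollable event $\tau_j$. The nonblocking generator $G_{v_j}$ marks the sequences of complete rounds restricted to tracks $1,\dots,j$. Such a sequence may be followed by one final event, after which it is again marked. This event is either $\tau_j$, if $j\le d$, or an event $\tau_l$ with $l<j$ whose test succeeds. Let $K=L_m(G_{v_{d+1}})$.

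Let $M\subseteq K$ be nonempty and conditionally controllable. We show, for $j=d+1,\dots,1$, that track $j$ is correct in all words of $M$. This is trivial for $j=d+1$. For $j\le d$, let $w\in\overline{P_{v_j}(M)}$ end with a letter of track $j$. By controllability, $w\tau_j$ is the projection of a word of $M$. In that word, test $j$ succeeds and track $j+1$ is correct. Hence case 2 can apply only in the first $T_{j+1}$ rounds of track $j$, and case 3 compares letters at distance exactly $T_{j+1}$. By induction on the length of $w$, track $j$ is correct.

After any sequence of complete rounds, $\overline{P_{v_1}(M)}$ contains both input bits by controllability. After either bit it contains some letter of track 1, because words of $K$ consist of complete rounds. This gives an existential strategy that avoids rejection, so the machine accepts.

Conversely, suppose that the machine accepts. Let $M$ consist of the words of $K$ in which all tracks are correct and track 1 follows a fixed winning strategy. Correct tracks can be continued after either input bit. If $w\in\overline{P_{v_j}(M)}$ ends a round, then $w\in P_{v_j}(M)$. Moreover, for $j\le d$, we have $w\tau_j\in P_{v_j}(M)$: if track $j$ is running, start track $j+1$ either together with it or $T_{j+1}$ rounds before the last round, whichever is later. Finally, $w\tau_l\in P_{v_j}(M)$ whenever $l<j$ and test $l$ succeeds. Thus $M$ is nonempty, conditionally controllable, and conditionally closed.
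\qed\end{proof}

\section{Conclusion}\label{sec:concl}
We have characterized the tree architectures in which the supremal languages of coordination control are computable for general conditionally decomposable specifications. Without closedness, the only obstruction is a hidden fork. With closedness, it is a hidden fork without a guard, and supervising every coordinator removes all such forks. Wherever an obstruction is present, the supremal language can be $\Sigma^1_1$-complete.

Some questions remain. Under partial observation, we have bounded the height of the tower of exponentials only up to a constant factor. We have also assumed that an event is observable either for all supervisors that have it or for none. Finally, as in~\cite{revisited}, the local projections of a supremal language may be in conflict, and our algorithm does not remove such conflicts. In the computable cases it provides the finite generators from which a coordinator for nonblockingness can be constructed.

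\appendix
\section{Auxiliary results}
We use the determinacy of parity games and the fact that a finite parity game with $n$ positions and $p$ priorities can be solved in time $n^{O(p)}$~\cite{GTW}. We also use the following results.

\begin{lemma}[\cite{Vardi}]\label{lem:vardi}
Every two-way alternating parity automaton on labeled full $B$-ary trees can be converted to an equivalent one-way nondeterministic parity tree automaton. If $n$ is the size of the input, including $B$, then the result has $2^{n^{O(1)}}$ states and $n^{O(1)}$ priorities, and it is computable in time $2^{n^{O(1)}}$.
\end{lemma}

\begin{lemma}[see the Appendix of \cite{revisited}]\label{lem:prod}
A projection distributes over a synchronous product if it retains all shared events. In particular, let $M_c\subseteq B_c^*$ be finitely many languages with $B_c\cap B_{c'}=D$ for $c\ne c'$. If all $P_D(M_c)$ are equal, then the projection of their product onto $B_c$ is $M_c$.
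\end{lemma}

\begin{lemma}[Kleene, see \cite{Rogers}]\label{lem:kleene}
There is a uniformly decidable sequence of prefix-closed sets $\mathcal T_e\subseteq\mathbb N^*$ such that the set of all $e$ for which $\mathcal T_e$ has an infinite branch is $\Sigma^1_1$-complete.
\end{lemma}

\begin{lemma}[\cite{CKS}]\label{lem:alt}
For $d\ge1$, every language in $d$-EXPTIME is accepted by an alternating Turing machine that halts on all computations and uses space $\exp_{d-1}(n^{O(1)})$.
\end{lemma}

\end{document}
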